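# On the smallest condition number of an extreme learning machine with monotone sigmoidal activation functions

Claude

*Autonomous unpublished manuscript*

**Abstract** Chen, Zhu and Wang selected input weights that give the hidden layer output matrix of a sigmoidal network full rank. This paper estimates the smallest condition number that any selection can give. Let $n$ samples be drawn independently from a density bounded above and below on a convex body of fixed dimension $d\ge2$. Let the sigmoid be monotone, and fix $\varepsilon>0$. The following orders hold in probability. With $N$ hidden nodes and $\varepsilon n\le N\le(1-\varepsilon)n$, the optimum has order $n^{1/2+1/(2d)}$. For every $N\ge(1+\varepsilon)n$, however large, it has the higher order $n^{1/2+1/(d+1)}$, up to a factor $(\log n)^{1/(2d+2)}$. Parallel input weights, as used by Chen, Zhu and Wang, give at least order $n$ in both ranges. On a ball, the optimal order is found for every $N\le(1-\varepsilon)n$. The order at $N=n$ remains open.

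**Keywords** Feedforward neural networks · Extreme learning machine · Condition number · Lower bounds

## 1 Introduction

Single-hidden layer feedforward networks with a continuous sigmoidal activation function approximate every continuous function on a compact set [1], and $n$ hidden nodes suffice to fit $n$ distinct samples [2]. The extreme learning machine (ELM) [3] draws the hidden layer at random and then solves one linear least-squares problem. Wang, Cao and Yuan [4], for bell-shaped activations, and Chen, Zhu and Wang [5], for bounded sigmoidal ones, replaced the random draw by an explicit choice. It gives the hidden layer output matrix $H$ full column rank, so that the normal equations can be used.

In computation, the accuracy of these equations depends on the condition number $\kappa(H^TH)=\kappa(H)^2$. The quantitative form of the problem in [5] is therefore to make $\kappa(H)$ as small as possible.

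Ill-conditioning of shallow networks has been studied for prescribed or random weights. Zhang et al. [6] and Liu, Mao and Xu [7] estimated Gram spectra for evenly spread ReLU-type nodes. Bi and Deng [8] treated a deterministic family of localized nodes, and Ballarin, Gonon and Grigoryeva [9] treated random weights. We know of no earlier determination of the optimum over all weights, chosen after the samples are seen.

This paper gives lower bounds for all weights and all monotone activations, on random samples from a convex body of fixed dimension. It also gives constructions that match them, up to constants or logarithms, in the ranges listed in Sect. 4. Exact interpolation turns out to cost a power of $n$ more than least squares with $0.99n$ nodes, and additional nodes cannot recover the loss.

Several ideas come from earlier work. The exponent $1/2+1/(2d)$ is familiar from approximation by sigmoidal networks [10]. Lemma 2.6 follows Alexander's half-space discrepancy bound [11] and the Fourier estimates for distance matrices in [12, 13]. Lemma 2.7 is essentially known [14–16]. The counting of close pairs follows Har-Peled and Jones [17], who studied the separation of random points by lines. Cap packings are a standard tool for random polytopes [18].

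Section 2 proves the bounds. Section 3 states the resulting algorithm, Sect. 4 compares the orders, and Sect. 5 concludes.

## 2 Theoretical deductions of the bounds on the condition number

For samples $X_1,\dots,X_n\in\mathbb R^d$ and hidden nodes $h_j(x)=g_j(W_j\cdot x+b_j)$, the hidden layer output matrix is
$$H=\big(h_j(X_i)\big)_{n\times N}.$$
Call $H$ *monotone* if every $g_j:\mathbb R\to\mathbb R$ is monotone. Write $s_1\ge s_2\ge\cdots$ for its singular values. Put $\kappa(H)=s_1/s_{\min(n,N)}$, with $\kappa(H)=\infty$ if the rank is not full.

A function $\sigma$ is *sigmoidal* if it tends to $0$ at $-\infty$ and to $1$ at $+\infty$. The quantity to be estimated is
$$K_\sigma(N)=\inf\{\kappa(H):\ g_1=\dots=g_N=\sigma,\ W_j\in\mathbb R^d,\ b_j\in\mathbb R\}.$$

Unless stated otherwise, $d\ge2$ and the samples are independent with a common density $\rho$. This density vanishes outside a convex body $\Omega$ and satisfies $0<\rho_0\le\rho\le\rho_1$ on $\Omega$. Fix $\varepsilon\in(0,1/2)$. Positive constants $c,C,n_0,\dots$ depend only on $d,\Omega,\rho_0,\rho_1,\varepsilon$, and $c,C$ may change from line to line. Volume is denoted by $|\cdot|$ and the closed unit ball by $\mathbb B$. Set
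$$\alpha=\frac12+\frac1{2d},\qquad \nu=\frac12+\frac1{d+1}.$$

We begin with the lower bounds. A *box* is a set $Q=T([-1,1]^d)$, where $T$ is an invertible affine map. It is *interior* if $T([-2,2]^d)\subset\Omega$. Its $2^d$ *corner boxes* are
$$Q_e=T\{y:1\le e_iy_i\le2\text{ for all }i\},\qquad e\in\{-1,1\}^d.$$
Let $\omega_j(Q)=\max_Qh_j-\min_Qh_j$.

**Lemma 2.1** *Let $H$ be monotone, and let each corner box of $Q$ contain at least $m>0$ samples. Then*
$$\sum_j\omega_j(Q)^2\le 2^{d+1}s_1^2/m. \tag{1}$$
*If $Q$ is cut into a regular grid of $\ell^d$ closed cells $q$, then*
$$\sum_q\sum_j\omega_j(q)^2\le d\,2^{d+1}\ell^{d-1}s_1^2/m. \tag{2}$$

*Proof* Let $u_e\in\mathbb R^n$ represent the average over the samples in $Q_e$ minus the average over those in $Q_{-e}$. Then $\|u_e\|^2\le2/m$.

Fix $j$ and write $h_j(Ty)=g(w\cdot y)$ with $g$ nondecreasing. Choose $e$ with $e_iw_i\ge0$ for all $i$. Then $h_j\ge\max_Qh_j$ on $Q_e$ and $h_j\le\min_Qh_j$ on $Q_{-e}$. Hence $\omega_j(Q)\le(H^Tu_e)_j$. It follows that $\sum_j\omega_j(Q)^2\le\sum_e\|H^Tu_e\|^2$, which gives (1).

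For the same $j$ and $e$, arrange the cells in at most $d\ell^{d-1}$ diagonal chains of direction $e$. In a chain, the maximum of $h_j$ on one cell equals its minimum on the next. The oscillations therefore telescope, and $\sum_q\omega_j(q)\le d\ell^{d-1}\omega_j(Q)$. Since $\omega_j(q)\le\omega_j(Q)$, (2) follows from (1). □

Let $R(u)$ be the least positive number of interior boxes that cover $\Omega$ apart from a set of volume at most $u$.

**Lemma 2.2** *Let $N\le n$ and $R=R(\varepsilon N/(4\rho_1n))$. With probability at least $1-\varepsilon$, every monotone $n\times N$ matrix $H$ satisfies $\kappa(H)\ge c(N/R)^\alpha$.*

*Proof* Take such a cover and cut each box into $\ell^d$ cells, with $\ell$ chosen below. Call a sample *exceptional* if

- (a) it lies in no box, or
- (b) it lies in a cell $q$ containing more than $2\rho_1n|q|$ samples, or
- (c) it lies in a box $Q$ with a corner box containing fewer than $\rho_0n|Q|/2^{d+1}$ samples.

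The expected number of type (a) is at most $\varepsilon N/4$.

For (b), let $Z$ count the samples in $q$, and put $\mu=\rho_1n|q|\ge\mathbb EZ\ge\operatorname{Var}Z$. If $Z>2\mu$, then $Z-\mathbb EZ>Z/2>\mu$, so $Z\le2(Z-\mathbb EZ)^2/\mu$. Each cell thus contributes at most $2$ in expectation.

By Chebyshev's inequality, a given box $Q$ has the defect in (c) with probability at most $C/(n|Q|)$. It contains at most $2\rho_1n|Q|$ samples that are not of type (b). Each box thus contributes at most $C$ further samples in expectation.

So the number $M$ of exceptional samples satisfies
$$\mathbb E(M+R\ell^d)\le\varepsilon N/4+C_0R\ell^d.$$
Take $\ell=\lfloor(\varepsilon N/(4C_0R))^{1/d}\rfloor$. If $\ell=0$, the claim follows from $\kappa\ge1$. Otherwise Markov's inequality gives $M+R\ell^d\le N/2$ with probability at least $1-\varepsilon$. This event does not involve $H$.

Form $H'$ by keeping the exceptional rows of $H$ and moving each other sample to the centre of a cell containing it. Then $\operatorname{rank}H'\le N/2$. Apply (2) to the boxes without the defect in (c). Together with the Eckart–Young theorem, this gives
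$$\frac N2s_N^2\le\|H-H'\|_F^2\le\sum_Q\frac{2\rho_1n|Q|}{\ell^d}\cdot\frac{C\ell^{d-1}s_1^2}{n|Q|}\le\frac{CRs_1^2}{\ell}.$$
Therefore $\kappa(H)^2\ge cN\ell/R\ge c(N/R)^{1+1/d}$. □

**Lemma 2.3** *$R(u)$ is finite for every $u>0$. For a cube, $R(u)\le C\log^d(2+1/u)$. For a ball, $R(u)\le C(1+u^{-(d-1)/2})$.*

*Proof* Finiteness follows by covering a large compact subset of the interior of $\Omega$.

For $[0,1]^d$, use products of the intervals $[2^{-i-1},2^{-i}]$, $1\le i\le m$, and their reflections about $1/2$. These $(2m)^d$ interior boxes miss a volume of at most $d2^{-m}$.

For $\mathbb B$, consider the shell $t\le1-\|x\|\le2t$, where $t\le1/2$. Take a $\sqrt t$-net of the sphere with at most $Ct^{-(d-1)/2}$ points, and rotate a given net point to the north pole. The shell points with direction within $\sqrt t$ of it lie in
$$[-\sqrt t,\sqrt t]^{d-1}\times[1-3t,1].$$
Cut this set into a grid of $m^d$ boxes and keep those that meet the shell. On the double of a kept box, $\|x\|^2$ varies by at most $Ct/m$, while $\|x\|^2\le1-t$ on the shell. So the kept boxes are interior if $m=m(d)$ is large. Sum over $t=1/2,1/4,\dots$, stopping when $t\le cu$. The sum is geometric because $d\ge2$. □

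When $N\ge n$, no row can be set aside as exceptional. Unusually close pairs of samples then force a larger bound.

**Lemma 2.4** *With probability tending to $1$ as $n\to\infty$, every monotone $H$ with any number $N\ge n$ of columns satisfies*
$$\kappa(H)\ge c\,n^\nu(\log n)^{-1/(2d+2)}.$$

*Proof* Fix an interior box $Q$. With probability tending to $1$, each corner box contains at least $cn$ samples. Then (1) gives
$$\sum_j\omega_j(Q)^2\le Cs_1^2/n. \tag{3}$$
Cut $Q$ into $\ell^d$ cells, where $\ell=\lceil(n^2/\log n)^{1/(d+1)}\rceil$. Each cell has probability of order $\ell^{-d}$, and $n\ell^{-d}\to0$. Call a cell *double* if it contains exactly two samples.

Let $Y_2$ and $Y_3$ count the pairs and the triples of samples that share a cell. Then
$$\mathbb EY_2\asymp n^2\ell^{-d}\asymp\ell\log n,\qquad \mathbb EY_3\le Cn^3\ell^{-2d}=o(\mathbb EY_2).$$
Disjoint pairs are independent, so $\operatorname{Var}Y_2\le\mathbb EY_2+6\mathbb EY_3$. The number $P$ of double cells is at least $Y_2-3Y_3$. Hence $P\ge c\ell\log n$ with probability tending to $1$.

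Next we bound the number of double cells met by a hyperplane. Round the unit normal and the offset to a $1/\ell$-net. This gives $O(\ell^d)=o(n^2)$ slabs of width $C/\ell$ such that the cells met by any hyperplane all lie in one slab. By volume, a slab contains at most $C\ell^{d-1}$ cells. Any $r$ given cells are all double with probability at most $(Cn^2\ell^{-2d})^r$. So a given slab contains at least $r$ double cells with probability at most
$$(Cn^2\ell^{-d-1})^r/r!\le(C\log n/r)^r.$$
For $r=\lceil C_1\log n\rceil$ with $C_1$ large, this is at most $n^{-3}$. With probability tending to $1$, therefore, every hyperplane meets at most $r$ double cells.

Let $(x_p,y_p)$, $1\le p\le P$, be the pairs in the double cells. A set $\{h_j>\lambda\}$ that splits a pair is a half-space whose boundary meets the cell of that pair. It thus splits at most $r$ pairs. Integration over $\lambda$ gives $\sum_p|h_j(x_p)-h_j(y_p)|\le r\,\omega_j(Q)$.

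Since $N\ge n$, any two rows of $H$ are at distance at least $\sqrt2s_n$. By (3),
$$2Ps_n^2\le\sum_j\sum_p|h_j(x_p)-h_j(y_p)|^2\le r\sum_j\omega_j(Q)^2\le Crs_1^2/n.$$
Thus $\kappa(H)^2\ge cnP/r\ge cn\ell$. □

**Remark 1** Lemmas 2.2 and 2.4 allow a different activation at each node. They cover the logistic function, tanh and ReLU, and they remain true after any centring or rescaling of the columns.

Monotonicity cannot simply be dropped. Let $\sigma$ be the indicator of $\{0\}\cup[1,\infty)$, which is bounded and sigmoidal. Take a sufficiently small $W$ with distinct values $W\cdot X_i$, and set $W_j=W$ and $b_j=-W\cdot X_j$ for $j\le n$. Then $H=I$.

All input weights in [5] are multiples of one vector. The next lemma gives the cost of that restriction.

**Lemma 2.5** *Let the samples be arbitrary, let $H$ be monotone, and let every $W_j$ be a multiple of one vector $W$. With $r=\min(n,N)$ and an absolute constant $c$,*
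$$\kappa(H)\ge c\,r/\log(2n/r).$$

*Proof* We may assume $r\ge8$. Order the samples by $W\cdot X_i$, so that every column is a monotone sequence. Keep the first and last $\lfloor r/8\rfloor$ rows. By doubling lengths from both ends towards the middle, divide the other indices into $R\le C\log(2n/r)$ intervals $I$, each with at least $\#I$ indices on either side. Averaging over the two sides, as in (1), gives $\sum_j\omega_j(I)^2\le2s_1^2/\#I$.

Put $\ell=\lfloor r/(4R)\rfloor$. The case $\ell=0$ is trivial. Otherwise cut each $I$ into at most $\ell$ intervals of at most $\lceil\#I/\ell\rceil$ indices, and replace each row by the first row of its piece. The squared error on $I$ is at most $(\#I/\ell)\sum_j\omega_j(I)^2\le2s_1^2/\ell$. The new matrix has rank at most $r/2$. Hence $rs_r^2/2\le2Rs_1^2/\ell$, and $\kappa(H)\ge\ell\ge r/(8R)$. □

We turn to the constructions. A *threshold matrix* $H_0$ has entries $\mathbf 1[\theta_j\cdot X_i>t_j]$. Increasing $t_j$ slightly, we may assume that $m_j=\min_i|\theta_j\cdot X_i-t_j|>0$. Set
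$$W_j=A\theta_j/m_j,\qquad b_j=-At_j/m_j. \tag{4}$$
Following [5], let $\delta_\sigma(A)=\sup_{x\ge A}\max\{|1-\sigma(x)|,|\sigma(-x)|\}$. The matrix $H$ with activation $\sigma$ and weights (4) satisfies
$$\|H-H_0\|\le\sqrt{nN}\,\delta_\sigma(A)\to0\qquad(A\to\infty). \tag{5}$$
So $K_\sigma(N)\le\kappa(H_0)$ for every bounded sigmoidal $\sigma$, and it suffices to construct threshold matrices.

Call a point of a finite set *$\delta$-isolated* if all the other points are at distance at least $\delta$ from it.

**Lemma 2.6** *Let $y_1,\dots,y_m\in\mathbb B$ and $0<\delta\le1$, and let $I$ index the $\delta$-isolated points. Let $\Gamma\subset S^{d-1}$ be open and nonempty, let $(\theta,t)$ be uniform on $\Gamma\times[-2,2]$, and put $\chi=(\mathbf 1[\theta\cdot y_i>t])_{i\le m}$. Suppose that $\Gamma=S^{d-1}$ or that $I=\{1,\dots,m\}$. Then*
$$\mathbb E(v\cdot\chi)^2\ge c(\Gamma)\,\delta\sum_{i\in I}v_i^2\qquad(v\in\mathbb R^m).$$

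*Proof* Put $V(\xi)=\sum_iv_ie^{-\mathrm i\xi\cdot y_i}$. For fixed $\theta$, let $F(t)=v\cdot\chi$. For $0\le\tau\le1$, the function $F(t)-F(t+\tau)$ is supported in $[-2,1]$. Its squared $L^2$ norm is at most $4\int_{-2}^2F^2$, and its Fourier transform has modulus $|V(r\theta)|\,|e^{\mathrm ir\tau}-1|/|r|$. For $r>0$,
$$\int_0^1|e^{\mathrm ir\tau}-1|^2d\tau=2\Big(1-\frac{\sin r}r\Big)\ge\frac{cr^2}{(1+r)^2}.$$
Apply Plancherel's theorem and average over $\tau$ and $\theta$. Polar coordinates give
$$\mathbb E(v\cdot\chi)^2\ge c\int_{\xi/\|\xi\|\in\Gamma}\frac{|V(\xi)|^2}{(1+\|\xi\|)^{d+1}}\,d\xi. \tag{6}$$

Suppose first that $\Gamma=S^{d-1}$. Fix a smooth $\phi$ supported in $\{\|x\|<1/2\}$ with $\|\phi\|_2=1$, and let
$$f(x)=\delta^{-d/2}\sum_iv_i\phi((x-y_i)/\delta).$$
The bump at an isolated point meets no other bump, so $\|f\|_2^2\ge\sum_{i\in I}v_i^2$. The decay of $\hat\phi$ gives
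$$|\hat f(\xi)|^2=\delta^d|\hat\phi(\delta\xi)|^2|V(\xi)|^2\le C\delta^{-1}(1+\|\xi\|)^{-d-1}|V(\xi)|^2.$$
The claim follows from Plancherel's theorem and (6).

Suppose now that all points are isolated. Fix a smooth $\psi\ge0$ of integral $1$, compactly supported in the open cone over $\Gamma$. For $L\ge1$, (6) gives
$$\mathbb E(v\cdot\chi)^2\ge\frac c{L^{d+1}}\int|V(\xi)|^2\psi(\xi/L)\,d\xi=\frac cL\sum_{i,j}v_iv_j\hat\psi(L(y_i-y_j)).$$
The last matrix is Hermitian with diagonal entries $1$. Since $|\hat\psi(z)|\le C\|z\|^{-d-1}$ and the points are $\delta$-separated, its off-diagonal absolute row sums are at most $C(L\delta)^{-d-1}$. They are at most $1/2$ when $L$ is a large constant times $1/\delta$. Diagonal dominance completes the proof. □

**Lemma 2.7** *Let $\chi$ be a random vector in $\mathbb R^m$ with finitely many values and $\Sigma=\mathbb E\chi\chi^T\succeq\gamma I$, where $\gamma>0$. For each $N\ne m$, some $m\times N$ matrix whose columns are values of $\chi$ has*
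$$s_{\min(m,N)}\ge\sqrt\gamma\,\big|\sqrt N-\sqrt m\big|.$$

*Proof* There are finitely many candidate matrices, so by approximation we may assume that the probabilities are rational. Replacing $\chi$ by $\Sigma^{-1/2}\chi$, we may also assume $\Sigma=I$ and $\gamma=1$.

For $N<m$, use the restricted invertibility theorem of Spielman and Srivastava [14]: if $M^{-1}\sum_{i=1}^Mz_iz_i^T=I_m$, then some $N$ of the $z_i$ form a matrix with $s_N\ge\sqrt m-\sqrt N$.

For $N>m$, we use the lower barrier of [15]. Put $\varphi=\sqrt m/(\sqrt N-\sqrt m)$ and $\Delta=1/(1+\varphi)$. Starting from $S=0$ and $l=-m/\varphi$, we maintain
$$S\succ lI,\qquad\operatorname{tr}(S-lI)^{-1}\le\varphi. \tag{7}$$
As $\Delta<1/\varphi$, the matrix $G=(S-(l+\Delta)I)^{-1}$ is positive definite. Let $p_i$ and $q_i$ be corresponding eigenvalues of $(S-lI)^{-1}$ and $G$. Then $q_i-p_i=\Delta p_iq_i$. With $u=\sum_i(q_i-p_i)$, the Cauchy–Schwarz inequality gives
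$$\operatorname{tr}G^2=\frac u\Delta+\Delta\sum_ip_iq_i^2\ge\frac u\Delta+\frac{u^2}{\Delta\varphi}\ge u(1+\varphi+u)\ge u(1+\operatorname{tr}G).$$
Since $\Sigma=I$, some value $z$ of $\chi$ satisfies $z^TG^2z\ge u(1+z^TGz)$. By the Sherman–Morrison formula, (7) then holds for $S+zz^T$ and $l+\Delta$. After $N$ steps, $l=N\Delta-m/\varphi=(\sqrt N-\sqrt m)^2$. □

When $N$ is much smaller than $n$, we keep $s_1$ small by making each node respond to few samples. A *cap* is the intersection of $\Omega$ with a closed half-space.

**Lemma 2.8** *There are constants $k_0,c_1,C$ with the following property. Let $k\ge k_0$, and suppose that $\Omega$ has $J$ pairwise disjoint caps of volume $k/n$. With probability at least $1-\varepsilon$, for every $N\le c_1Jk$ there is an $n\times N$ threshold matrix with condition number at most $Ck^\alpha$.*

*Proof* Consider one cap $D$. By John's ellipsoid theorem, there are affine coordinates $y$ in which $5\mathbb B\subset D\subset5d\,\mathbb B$. After a rotation, $D=\Omega\cap\{y_d\ge-a\}$ with $a\ge5$. Let $\Gamma$ consist of the unit vectors at distance less than $1/(5d)$ from $(0,\dots,0,1)$.

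For $\theta\in\Gamma$ and $|t|\le2$, the convex set $\Omega\cap\{\theta\cdot y>t\}$ contains $3\theta\in D$. It contains no point with $y_d=-a$, because such a point lies in $D$ and has $\theta\cdot y\le-a+1\le-4$. Hence
$$\Omega\cap\{\theta\cdot y>t\}\subset D. \tag{8}$$

Put $b=\rho_0(5d)^{-d}$ and $\delta=(\eta/k)^{1/d}$. The expected number of samples is at most $\rho_1k$ in $D$ and at least $bk$ in $\mathbb B$. The expected number in $\mathbb B$ that are not $\delta$-isolated, in the coordinates $y$, is at most $\rho_1^2k^2\delta^d=\rho_1^2\eta k$.

Call $D$ *good* if it contains at most $2\rho_1k$ samples and $\mathbb B$ contains $m\ge bk/4$ isolated ones. Choose $\eta$ small and $k_0$ large. By the inequalities of Chebyshev and Markov, $D$ is good with probability at least $1-\varepsilon/2$. By Markov's inequality again, at least $J/2$ caps are good with probability at least $1-\varepsilon$.

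In a good cap, apply Lemmas 2.6 and 2.7 to the $m$ isolated samples. They give $\lfloor m/4\rfloor\ge ck$ columns with smallest singular value at least $c\sqrt{\delta k}$. Adding the other rows cannot decrease this value. By (8), these columns are supported on at most $2\rho_1k$ rows, so their largest singular value is at most $Ck$.

Columns from different caps have disjoint supports. Together they form a matrix of full column rank with at least $c_1Jk$ columns and condition number at most $C\sqrt{k/\delta}\le Ck^\alpha$. Deleting columns does not increase its condition number. □

The lemmas now give the main results.

**Theorem 2.1** *Let $\sigma$ be a monotone sigmoidal function, $n\ge n_0$ and $1\le N\le(1-\varepsilon)n$. Under the sampling assumptions above, each of the following inequalities holds with probability at least $1-\varepsilon$.*

*(i) $K_\sigma(N)\le CN^\alpha$. If $N\ge\varepsilon n$, then also $K_\sigma(N)\ge cN^\alpha$.*

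*(ii) If $\Omega$ is a cube, then $K_\sigma(N)\ge c\big(N/\log^d(2n/N)\big)^\alpha$.*

*(iii) If $\Omega$ is a ball, then*
$$ck_*^\alpha\le K_\sigma(N)\le Ck_*^\alpha,\qquad k_*=\max\{1,\ N(N/n)^{(d-1)/2}\}.$$

*Proof* The lower bounds follow from Lemmas 2.2 and 2.3 and from $\kappa\ge1$.

For the upper bounds, translate and scale so that $\Omega\subset\mathbb B$. Then
$$\mathbb E\,\#\{i:X_i\text{ is not }\delta\text{-isolated}\}\le Cn^2\delta^d. \tag{9}$$
Take $\delta=cn^{-1/d}$ with $c$ small. With probability at least $1-\varepsilon$, there are $m\ge(1-\varepsilon/2)n$ isolated samples. Apply Lemmas 2.6 and 2.7 to them and restore the other rows. The resulting threshold matrix has $s_N\ge c\sqrt{\delta n}$ and $s_1\le n$. Thus $K_\sigma(N)\le Cn^\alpha$. This proves both upper bounds for $N\ge c_2n$, where $c_2>0$ is any fixed constant.

Let $N<c_2n$. For (i), apply Lemma 2.8 with $J=1$ and $k=\max\{k_0,N/c_1\}$. Such a cap exists if $c_2$ is small and $n_0$ is large.

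For (iii), take $k=C_2k_*$ with $C_2\ge k_0$. A cap of the ball with volume $k/n\le|\Omega|/2$ has diameter at most $C(k/n)^{1/(d+1)}$. So there are $J\ge c(n/k)^{(d-1)/(d+1)}$ disjoint caps of this volume, and
$$c_1Jk\ge c\,n^{(d-1)/(d+1)}k^{2/(d+1)}\ge c\,C_2^{2/(d+1)}N.$$
Choose $C_2$ so that the last quantity is at least $N$. Then choose $c_2$ and $n_0$ so that $k/n\le|\Omega|/2$, and apply Lemma 2.8. □

**Theorem 2.2** *Let $\sigma$ be a monotone sigmoidal function and $n\ge n_0$. Under the sampling assumptions above, each of the following statements holds with probability at least $1-\varepsilon$:*
$$K_\sigma(N)\ge c\,n^\nu(\log n)^{-1/(2d+2)}\quad\text{for all }N\ge n,$$
$$K_\sigma(N)\le\frac{C\,n^\nu}{1-\sqrt{n/N}}\quad\text{for all }N>n.$$

*Proof* The first statement is Lemma 2.4. For the second, assume $\Omega\subset\mathbb B$ and put $\delta=n^{-2/(d+1)}$, so that $n^2\delta^d=1/\delta$. Let $I$ index the $\delta$-isolated samples. By (9), with probability at least $1-\varepsilon$ the number $P$ of other samples is at most $C/\delta$.

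As in [5], choose a direction along which the samples have distinct projections. For each $i\notin I$, take two half-spaces with this normal, one with its boundary just before $X_i$ and one just after. Their indicator vectors $z_i,z_i'$ differ only in coordinate $i$. Hence
$$(v\cdot z_i)^2+(v\cdot z_i')^2\ge v_i^2/2.$$

With probability $1/2$, let $\chi$ be uniform on these $2P$ vectors. Otherwise let it have the law in Lemma 2.6 with $\Gamma=S^{d-1}$. Then
$$\mathbb E(v\cdot\chi)^2\ge c\delta\sum_{i\in I}v_i^2+\frac1{8P}\sum_{i\notin I}v_i^2\ge c\delta\|v\|^2.$$
If $P=0$, the law in Lemma 2.6 alone gives the same conclusion. Lemma 2.7 now provides a threshold matrix with $s_n\ge c\sqrt\delta(\sqrt N-\sqrt n)$. Since $s_1\le\sqrt{nN}$ and $\sqrt{n/\delta}=n^\nu$, the bound follows. □

**Corollary 2.1** *Under the assumptions of Theorem 2.1, with probability at least $1-2\varepsilon$,*
$$\inf_{N'\ge n}K_\sigma(N')\ \ge\ c\,n^{\frac{d-1}{2d(d+1)}}(\log n)^{-\frac1{2d+2}}\,K_\sigma(N).$$

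**Remark 2** The larger exponent is caused by close pairs. On a regular grid of $n$ points in a cube, every sample is $cn^{-1/d}$-isolated. Lemmas 2.6 and 2.7 then give $K_\sigma(N)\le Cn^\alpha$ for all $N\ge(1+\varepsilon)n$.

## 3 An ELM using selected half-spaces

The upper bounds hold for every bounded sigmoidal function, monotone or not. Their proofs give the following procedure.

**Algorithm:** The input consists of the samples, a target vector $Y\in\mathbb R^n$, a bounded sigmoidal function $\sigma$, and a node number with $N\le(1-\varepsilon)n$ or $N>n$.

Step 1: Select $N$ half-spaces by Lemma 2.7.

- If $N<c_2n$, work in the good caps of Lemma 2.8.
- If $c_2n\le N\le(1-\varepsilon)n$, use the isolated samples, as in Theorem 2.1.
- If $N>n$, use the mixed law in Theorem 2.2.

Let $H_0$ be the threshold matrix obtained and $s$ its smallest singular value.

Step 2: Choose $A$ with $\delta_\sigma(A)\le s/(2\sqrt{nN})$, and define the input weights and biases by (4).

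Step 3: Compute the output weights as $\beta=(H^TH)^{-1}H^TY$ if $N<n$, and as $\beta=H^T(HH^T)^{-1}Y$ if $N>n$.

By (5), $\|H-H_0\|\le s/2$, so $\kappa(H)\le3\kappa(H_0)$. The upper bounds of Sect. 2 are therefore attained, with the stated probability, by finite weights that do not depend on the targets. The selection is more laborious than that of [5], and no claim about speed or prediction error is made.

## 4 Comparison of the bounds

Table 1 lists the proved orders of $\kappa(H)$ for a monotone sigmoid under the sampling assumptions of Sect. 2. Here $L=\log(2n/N)$ and $\Lambda=(\log n)^{1/(2d+2)}$.

**Table 1** Orders of the smallest condition number

| Nodes | Domain | Parallel weights, lower bound | Any weights, lower bound | Attained |
|---|---|---|---|---|
| $N\le(1-\varepsilon)n$ | ball | $N/L$ | $k_*^\alpha$ | $k_*^\alpha$ |
| $N\le(1-\varepsilon)n$ | cube | $N/L$ | $(N/L^d)^\alpha$ | $N^\alpha$ |
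| $\varepsilon n\le N\le(1-\varepsilon)n$ | any convex body | $n$ | $n^\alpha$ | $n^\alpha$ |
| $N=n$ | any convex body | $n$ | $n^\nu/\Lambda$ | $n$ |
| $N\ge(1+\varepsilon)n$ | any convex body | $n$ | $n^\nu/\Lambda$ | $n^\nu$ |

The upper bound at $N=n$ comes from the construction in [5]. As $A\to\infty$, its matrix tends to the triangular matrix of ones, whose condition number is at most $2n$. By Lemma 2.5, this order is optimal among parallel weights.

On a disc, for example, the optimum is bounded up to $N\asymp n^{1/3}$. It then grows like $N^{9/8}n^{-3/8}$ and has order $n^{3/4}$ at $N=0.99n$. For all $N\ge1.01n$, its order lies between $n^{5/6}(\log n)^{-1/6}$ and $n^{5/6}$.

## 5 Conclusions

For monotone sigmoids and the random samples considered here, the conditioning of the hidden layer in [5] can be improved by a power of $n$. The best exponent is $1/2+1/(2d)$ when $\varepsilon n\le N\le(1-\varepsilon)n$, and $1/2+1/(d+1)$ when $N\ge(1+\varepsilon)n$. No choice of weights, monotone activations or column normalization gives a smaller one.

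Logarithmic gaps remain in Theorem 2.2 and for the cube with $N=o(n)$. The range $N=(1+o(1))n$ is not settled. In particular, we do not know whether a square hidden layer on random samples can have condition number $o(n)$.

## References

1. Cybenko G (1989) Approximation by superpositions of a sigmoidal function. Math Control Signals Syst 2:303–314
2. Huang GB, Babri HA (1998) Upper bounds on the number of hidden neurons in feedforward networks with arbitrary bounded nonlinear activation functions. IEEE Trans Neural Netw 9:224–229
3. Huang GB, Zhu QY, Siew CK (2006) Extreme learning machine: theory and applications. Neurocomputing 70:489–501
4. Wang YG, Cao FL, Yuan YB (2011) A study on effectiveness of extreme learning machine. Neurocomputing 74:2483–2490
5. Chen ZX, Zhu HY, Wang YG (2013) A modified extreme learning machine with sigmoidal activation functions. Neural Comput Appl 22:541–550
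6. Zhang S, Zhao H, Zhong Y, Zhou H (2023) Why shallow networks struggle to approximate and learn high frequencies. arXiv:2306.17301
7. Liu X, Mao T, Xu J (2025) Condition numbers and eigenvalue spectra of shallow networks on spheres. arXiv preprint
8. Bi R, Deng W (2026) Fully deterministic shallow neural networks with localized activations: condition number estimates. arXiv:2610.09357
9. Ballarin G, Gonon L, Grigoryeva L (2026) Statistical inference with ill-conditioned random weight neural network sieves. arXiv:2611.26410
10. Makovoz Y (1996) Random approximants and neural networks. J Approx Theory 85:98–109
11. Alexander R (1990) Geometric methods in the study of irregularities of distribution. Combinatorica 10:115–136
12. Ball K (1992) Eigenvalues of Euclidean distance matrices. J Approx Theory 68:74–82
13. Narcowich FJ, Ward JD (1991) Norms of inverses and condition numbers for matrices associated with scattered data. J Approx Theory 64:69–94
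14. Spielman DA, Srivastava N (2012) An elementary proof of the restricted invertibility theorem. Israel J Math 190:83–91
15. Batson J, Spielman DA, Srivastava N (2012) Twice-Ramanujan sparsifiers. SIAM J Comput 41:1704–1721
16. Bartel F, Schäfer M, Ullrich T (2023) Constructive subsampling of finite frames with applications in optimal function recovery. Appl Comput Harmon Anal 65:209–248
17. Har-Peled S, Jones M (2020) On separating points by lines. Discrete Comput Geom 63:705–730
18. Bárány I, Larman DG (1988) Convex bodies, economic cap coverings, random polytopes. Mathematika 35:274–291
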